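# Gaussian Equivalence of Row-Wise Channels and the Limits of Quantized Linear Regression with IID Row Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou and Yang analyzed the estimation of a matrix with independent identically distributed (IID) rows from a row-wise mapping of its linear measurements. We determine how much can be gained by choosing that mapping. We assume real sub-Gaussian rows of fixed length, an IID Gaussian measurement matrix, nondegenerate Gaussian noise before the mapping, and the large system limit. Every nondegenerate equivalent channel that the replica formula selects for some mapping is also selected for an additive correlated Gaussian channel, whose state evolution is at least as good at every iteration. This gives a lower bound on the mean square error (MSE) of all row-wise quantizers of a given rate, even those designed with knowledge of the measurement matrix. When the block length grows after the system size, the bound is attained, so we obtain the exact distortion-rate function as a multi-letter formula. For long white Bernoulli-Gaussian rows in white noise it has a closed form. Correlation cannot be dropped in general: for some signals with IID entries, at low rate and small noise, it removes arbitrarily many times more error than white quantization noise does.

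## I. Introduction

Let $X\in\mathbb R^{N\times M}$ have IID rows, and let it be observed through
$$U=HX+W,\qquad y_\ell\sim Q(\cdot\,|\,u_\ell),\quad \ell=1,\dots,L. \tag{1}$$
Here $H\in\mathbb R^{L\times N}$ is known, $W$ is Gaussian noise, and $u_\ell$ is the $\ell$-th row of $U$. Zou and Yang [1] used the replica method to reduce the complex version of such a model to a single-vector Gaussian channel. They gave a message passing algorithm whose state evolution (SE) has the same fixed points, and applied it to compressed sensing with a uniform quantizer on each entry. In [1] the channel $Q$ is given. We ask how far the error can be reduced by choosing it.

Work on quantized compressed sensing has mostly studied particular families. Kamilov, Goyal and Rangan [2] optimized scalar quantizers, including binned ones, through SE. Kipnis and Reeves [3] showed that random spherical codes act like white Gaussian noise, which gives achievable errors. Optimal quantization was studied in [4] for one encoder that sees all the measurements.

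When the rows are encoded separately, (1) is a CEO problem [5], and the standard scheme is the quantization and binning of Berger and Tung [6]. That scheme is optimal for a scalar Gaussian source [7], [8] and under logarithmic loss [9]. Under squared error, outer bounds are known for vector Gaussian sources [10] and for non-Gaussian scalar sources [11]. We know of no matching converse for a non-Gaussian row prior.

Our starting point is the replica formula for the mutual information. It was proved for $M=1$ in [12]. A matrix version appears in [13] for bounded priors and smooth scalar outputs, under a technical hypothesis. We need arbitrary kernels $Q$, so the Appendix gives a proof by the methods of [12], [14]. Under the assumptions of Section II, our contributions are the following.

- **Gaussian equivalence.** A general row-wise channel produces no nondegenerate equivalent channel that additive correlated Gaussian noise does not also produce. A Fisher information inequality compares the two free energies only at Loewner-ordered matrices. We pass to global minimizers through a lattice inequality that needs no commutativity.
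- **The limit of quantization.** We bound the MSE of every row-wise quantizer. The quantizers may differ between rows and may depend on all of $H$. Quantizers that ignore $H$ attain the bound when the block length grows after the system size.
- **Correlation is necessary.** We construct IID-entry signals for which, at low rate and small noise, long blocks remove arbitrarily many times more error than any prescribed block length or any diagonal noise covariance.

Section II sets up the problem and Section III states the results. Section IV proves the equivalence and the lower bound. Section V constructs the quantizers, and Section VI gives two examples.

**Notations:** Logarithms are natural and $\mathcal H$ is entropy. The symbol $\preceq$ is the Loewner order, and two matrices are *comparable* if one is $\preceq$ the other. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\mathrm{mmse}(X|\cdot)=\mathbb E\|X-\mathbb E[X|\cdot]\|^2$. We write $X_t=\sqrt t\,X+G$, where $G$ has fresh IID standard Gaussian entries.

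## II. Problem Formalization

### A. System Model

The following assumptions hold throughout.

- The rows $x_n$ are IID with law $P_X$, mean zero and covariance $\Xi\succ0$, and $\mathbb E e^{c\|x\|^2}<\infty$ for some $c>0$.
- The entries of $H$ are IID $\mathcal N(0,1/L)$. The rows of $W$ are IID $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The matrices $X,H,W$ are independent.
- $N\to\infty$ and $L/N\to\alpha\in(0,\infty)$, with $M$ fixed.

We write $h_\ell$ for the $\ell$-th row of $H$ and $z_\ell=X^{\mathsf T}h_\ell$. A *row-wise channel* is any Markov kernel $Q$ from $\mathbb R^M$ to a standard Borel space. For $\Delta\succeq\Sigma$, the *Gaussian channel* $\Delta$ adds $\mathcal N(0,\Delta-\Sigma)$ noise to $u_\ell$, so that the total noise covariance is $\Delta$.

### B. Quantizers and MMSE Estimator

The *$k$-block model* measures $k$ independent signals with the same $H$. It is model (1) with row length $kM$, prior $P_X^{\otimes k}$ and noise covariance $I_k\otimes\Sigma$.

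A scheme of rate $R$ applies to row $\ell$ a kernel $Q_\ell$ with at most $e^{kR}$ outputs. The kernels may depend on $H$. The distortion of the scheme is
$$\frac1{kN}\,\mathbb E\big[\|X-\mathbb E[X|Y,H]\|^2\,\big|\,H\big].$$
Let $D_{N,k}(R)$ be its infimum over all schemes of rate $R$. This is a function of $H$.

## III. Main Results

### A. Equivalent Single-Vector Channel

For $S\succeq0$, $x\sim P_X$ and standard Gaussian $n$, put
$$\mathcal I_x(S)=I(x;S^{1/2}x+n),\qquad \mathcal E(S)=\mathbb E\,\mathrm{Cov}(x\,|\,S^{1/2}x+n).$$
We use the matrix I-MMSE relations [15]. The function $\mathcal I_x$ is concave and continuously differentiable, $\nabla\mathcal I_x=\frac12\mathcal E$, and $\mathcal E$ is nonincreasing in the Loewner order. The same holds conditionally on side information.

On $\mathcal V=\{0\preceq V\preceq\Xi\}$ define
$$\Phi(V)=\sup_{S\succeq0}\big\{\mathcal I_x(S)-\tfrac12\mathrm{Tr}\,SV\big\}\in[0,\infty].$$
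This function is convex and lower semicontinuous, and $\Phi(\Xi)=0$. If $V=\mathcal E(S)$, the supremum is attained at $S$.

For the output side, take independent $\omega\sim\mathcal N(0,(\Xi-V)/\alpha)$, $\xi\sim\mathcal N(0,V/\alpha)$ and $w\sim\mathcal N(0,\Sigma)$. Let $z=\omega+\xi$, $u=z+w$ and $y\sim Q(\cdot|u)$. Define
$$\mathcal I_Q(V)=I(z;y|\omega),\qquad g=\Sigma^{-1}\mathbb E[w|y,\omega],\qquad J_Q(V)=\mathbb E\,gg^{\mathsf T},$$
$$\Psi_Q(V)=\alpha\,\mathcal I_Q(V)+\Phi(V).$$
For the Gaussian channel $\Delta$,
$$\mathcal I_\Delta(V)=\tfrac12\log\frac{\det(\Delta+V/\alpha)}{\det\Delta},\qquad J_\Delta(V)=(\Delta+V/\alpha)^{-1}.$$

The real form of the SE of [1] is
$$V_Q^{0}=\Xi,\qquad V_Q^{j+1}=\mathcal E\big(J_Q(V_Q^j)\big). \tag{2}$$
At a fixed point, $V$ and $S=J_Q(V)$ are the matrices $\mathbf A-\mathbf B$ and $\tilde{\mathbf B}$ of [1], and $\Psi_Q(V)$ is its free energy up to a constant.

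**Lemma 1.** For every row-wise channel $Q$ and every $t\ge0$,
$$\frac1N I(X;Y,X_t|H)\to i_Q(t):=\min_{V\in\mathcal V}\big\{\Psi_Q(V)+\tfrac t2\mathrm{Tr}\,V\big\}.$$

*Proof.* See the Appendix.

Two consequences connect minimizers to errors. First, for each $H$ the I-MMSE relation gives
$$\tfrac t2\,\mathrm{mmse}(X|Y,X_t)\le I(X;X_t|Y)\le\tfrac t2\,\mathrm{mmse}(X|Y). \tag{3}$$
Second, if $V_t$ attains $i_Q(t)$, then
$$\tfrac t2\mathrm{Tr}\,V_t\le i_Q(t)-i_Q(0)\le\tfrac t2\mathrm{Tr}\,V_0. \tag{4}$$
Limit points of $V_t$ as $t\downarrow0$ minimize $\Psi_Q$. Hence $2i_Q'(0^+)$ is the least trace of a minimizer of $\Psi_Q$.

### B. Analytical Results

For $\Delta\succ\Sigma$ define
$$\kappa(\Delta)=\tfrac12\log\frac{\det\Delta}{\det(\Delta-\Sigma)},\qquad \mathcal R(\Delta)=\frac1\alpha\min\Psi_\Delta+\kappa(\Delta).$$

**Proposition 1 (Gaussian equivalence).** Let $Q$ be a row-wise channel. Let $V$ minimize $\Psi_Q$, and suppose $S=J_Q(V)\succ0$. Put $\Delta=S^{-1}-V/\alpha$. Then $V=\mathcal E(S)$ and $\Delta\succeq\Sigma$, and the following hold.

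1. $V$ is a global minimizer of $\Psi_\Delta$, $J_\Delta(V)=S$, and $\min\Psi_\Delta\le\min\Psi_Q$.
2. If $I(u;y)<\infty$, then $\Delta\succ\Sigma$ and $\mathcal R(\Delta)\le I(u;y)$.
3. The iterates (2) satisfy $V\preceq V^j_\Delta\preceq V^j_Q$ for all $j$.

*Proof.* See Section IV-B.

**Remark 1.** In [1], correlated Gaussian noise appears as a special case. By item 1 it already produces every selected pair $(V,S)$ with $S\succ0$. Thus, if the Gaussian family skips such a pair at a phase transition, no nonlinear mapping selects it. By item 3, if SE stalls above $V$ for the Gaussian channel, it stalls at least as high for every channel that selects the same pair.

In the $k$-block model, let $\mathcal G_k$ be the set of pairs
$$(r,d)=\Big(\frac{\mathcal R(\Delta)}k,\ \frac{\mathrm{Tr}\,V}k\Big),\qquad \Delta\succ I_k\otimes\Sigma,\quad V\in\arg\min\Psi_\Delta .$$
Define
$$D_k(R)=\lim_{\epsilon\downarrow0}\inf\{d:(r,d)\in\mathcal G_k,\ r\le R+\epsilon\},\qquad D^\star(R)=\inf_kD_k(R).$$

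**Proposition 2 (Lower bound).** For every fixed $k$ and $R>0$, almost surely,
$$\liminf_{N\to\infty}D_{N,k}(R)\ge D_k(R).$$

*Proof.* See Section IV-C.

**Proposition 3 (Distortion-rate function).** For every $R>0$,
$$\lim_{k\to\infty}\liminf_{N\to\infty}\mathbb E D_{N,k}(R)=\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb E D_{N,k}(R)=D^\star(R).$$
The limit is attained by deterministic quantizers that do not depend on $H$.

*Proof.* See Section V.

### C. Discussion

For $k=1$, Proposition 2 bounds all quantizers of a row through an optimization over one $M\times M$ noise covariance. Proposition 3 shows that knowing $H$ is of no asymptotic value to the encoders. It concerns the MMSE decoder and the stated order of limits, and we do not claim an efficient decoder.

The infimum over $k$ is needed. Section VI-B shows that no fixed $k$ suffices for all priors, even when $M=1$.

## IV. Replica Analysis

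### A. Two Comparison Lemmas

Part (b) of the next lemma is a conditional matrix form of Stam's inequality, proved by the usual projection argument [16].

**Lemma 2.** Let $C=\Sigma+V/\alpha$.

(a) $\mathbb E\,\mathrm{Cov}(u|y,\omega)=C-CJ_Q(V)C$. The function $\mathcal I_Q$ is continuously differentiable on $\mathcal V$, with gradient $J_Q/(2\alpha)$.

(b) If $V_1\preceq V_2$, then $J_Q(V_1)\succeq J_Q(V_2)$. If also $J_Q(V_1)\succ0$, then
$$J_Q(V_2)\preceq\big(J_Q(V_1)^{-1}+(V_2-V_1)/\alpha\big)^{-1}.$$

*Proof.* (a) Gaussian conditioning gives $g=C^{-1}\mathbb E[u-\omega|y,\omega]$, which yields the covariance identity. As information about $u$, the variable $\omega$ is equivalent to $T^{1/2}u+n$ with $T=C^{-1}-(\Sigma+\Xi/\alpha)^{-1}$. Moreover,
$$\mathcal I_Q(V)=I(z;y)-I(\omega;y)=I(z;y)-I(u;\omega)+I(u;\omega|y).$$
By I-MMSE, the gradient in $T$ is $-\frac12CJ_QC$. Since $dT=-C^{-1}(dV)C^{-1}/\alpha$, the claim follows.

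(b) Couple the two models by $\omega_1=\omega_2+\zeta$, where $\zeta\sim\mathcal N(0,\Theta)$ and $\Theta=(V_2-V_1)/\alpha$. Then $g_2=\mathbb E[g_1|y,\omega_2]$, which gives monotonicity. Also
$$\mathbb E[\zeta|y,\omega_2]=\Theta g_2,\qquad \mathbb E\,g_1\zeta^{\mathsf T}=\Sigma^{-1}\mathbb E\,w\zeta^{\mathsf T}=0.$$
So $J_Q(V_1)^{-1}g_1+\zeta$ has covariance $F=J_Q(V_1)^{-1}+\Theta$, and its conditional mean given $(y,\omega_2)$ is $Fg_2$. Hence $FJ_Q(V_2)F\preceq F$. ∎

For Gaussian channels we also use the free energy as a function of $S\succ0$:
$$G_\Delta(S)=\mathcal I_x(S)+\tfrac\alpha2\big(\mathrm{Tr}\,S\Delta-\log\det(S\Delta)-M\big).$$

Any $S,S'\succ0$ can be written as $T^{\mathsf T}\Lambda T$ and $T^{\mathsf T}\Lambda'T$, with $T$ invertible and $\Lambda,\Lambda'$ diagonal. Fix such a representation and put
$$S\vee S'=T^{\mathsf T}\max(\Lambda,\Lambda')T,\qquad S\wedge S'=T^{\mathsf T}\min(\Lambda,\Lambda')T.$$
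The Loewner order is not a lattice, but these operations suffice for the arguments of Topkis [17].

**Lemma 3.**

(a) $\Psi_\Delta(\mathcal E(S))\le G_\Delta(S)$ and $G_\Delta(J_\Delta(V))\le\Psi_\Delta(V)$. The two minima agree, and the minimizers correspond through $S=J_\Delta(V)$ and $V=\mathcal E(S)$.

(b) $G_\Delta(S\vee S')+G_\Delta(S\wedge S')\le G_\Delta(S)+G_\Delta(S')$.

(c) Suppose $x$ consists of two independent blocks and $\Delta=\Delta_1\oplus\Delta_2$. Then the minimizers of $G_\Delta$ are exactly the direct sums of minimizers of $G_{\Delta_1}$ and $G_{\Delta_2}$, and the minima add.

*Proof.* (a) With $F=S(\Delta+V/\alpha)$,
$$\Psi_\Delta(V)-G_\Delta(S)=\big[\Phi(V)-\mathcal I_x(S)+\tfrac12\mathrm{Tr}\,SV\big]-\tfrac\alpha2\big[\mathrm{Tr}\,F-\log\det F-M\big].$$
Both brackets are nonnegative. The first vanishes when $V=\mathcal E(S)$, and the second vanishes exactly when $S=J_\Delta(V)$. This gives both inequalities and the equality of the minima. At a minimizer $S$ it forces $S=J_\Delta(\mathcal E(S))$. The correspondence follows because $J_\Delta$ is injective.

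(b) The operations preserve the sum of the two matrices and the product of their determinants, so only $\mathcal I_x$ matters. Let $P=S\vee S'-S=S'-S\wedge S'\succeq0$. Since $\mathcal E$ is nonincreasing,
$$\begin{aligned}\mathcal I_x(S\vee S')-\mathcal I_x(S)&=\tfrac12\int_0^1\mathrm{Tr}\,P\mathcal E(S+sP)\,ds\\&\le\tfrac12\int_0^1\mathrm{Tr}\,P\mathcal E(S\wedge S'+sP)\,ds=\mathcal I_x(S')-\mathcal I_x(S\wedge S').\end{aligned}$$

(c) Let $S_1=S_{11}-S_{12}S_{22}^{-1}S_{21}$. The first block of $x+\mathcal N(0,S^{-1})$ has noise covariance $S_1^{-1}$. Given the first block of $x$, the second is observed with precision $S_{22}$. The chain rule and $\det S=\det S_1\det S_{22}$ give
$$G_\Delta(S)\ge G_{\Delta_1}(S_1)+G_{\Delta_2}(S_{22})+\tfrac\alpha2\mathrm{Tr}\,\Delta_1(S_{11}-S_1).$$
The last term is positive unless $S_{12}=0$, and in that case equality holds. ∎

### B. Proof of Proposition 1

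*The minimizer is a fixed point.* Move from $V$ toward $V'=\mathcal E(S)$. Minimality, Lemma 2(a) and convexity of $\Phi$ give
$$0\le\tfrac12\mathrm{Tr}\,S(V'-V)+\Phi(V')-\Phi(V)=\mathcal I_x(S)-\tfrac12\mathrm{Tr}\,SV-\Phi(V).$$
So the interior point $S$ attains the supremum defining $\Phi(V)$, and therefore $\mathcal E(S)=V$. Lemma 2(a) gives $S\preceq C^{-1}$, that is, $\Delta\succeq\Sigma$. By construction $J_\Delta(V)=S$.

*Comparable competitors.* Lemma 2(b) gives
$$J_Q(V')\preceq J_\Delta(V')\ \text{ if }V'\succeq V,\qquad J_Q(V')\succeq J_\Delta(V')\ \text{ if }V'\preceq V. \tag{5}$$
Integrate along the segment from $V$ to $V'$. In both cases,
$$\mathcal I_Q(V')-\mathcal I_Q(V)\le\mathcal I_\Delta(V')-\mathcal I_\Delta(V). \tag{6}$$
Thus $\Psi_\Delta(V')\ge\Psi_\Delta(V)$ for every $V'$ comparable with $V$. If $S'\succ0$ is comparable with $S$, then $\mathcal E(S')$ is comparable with $V$, so
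$$G_\Delta(S')\ge\Psi_\Delta(\mathcal E(S'))\ge\Psi_\Delta(V)=G_\Delta(S).$$

*Arbitrary competitors.* For any $S'\succ0$, both $S\vee S'$ and $S\wedge S'$ are comparable with $S$. Lemma 3(b) gives $G_\Delta(S)+G_\Delta(S')\ge2G_\Delta(S)$. Hence $S$ minimizes $G_\Delta$ and $V$ minimizes $\Psi_\Delta$. Taking $V'=0$ in (6) gives $\mathcal I_\Delta(V)\le\mathcal I_Q(V)$, which completes item 1.

*Rate.* The Gaussian maximum entropy bound and Lemma 2(a) give
$$I(u;y|\omega)\ge-\tfrac12\log\det(I-SC)=\mathcal I_\Delta(V)+\kappa(\Delta). \tag{7}$$
So $\Delta-\Sigma$ is nonsingular when $I(u;y)<\infty$. Next, $\Psi_Q(V)\le\Psi_Q(\Xi)$ gives
$$\Phi(V)/\alpha\le\mathcal I_Q(\Xi)-\mathcal I_Q(V)=I(\omega;y).$$
Adding this to (7) proves item 2.

*State evolution.* Suppose $V\preceq V^j_\Delta\preceq V^j_Q$. By (5),
$$J_Q(V_Q^j)\preceq J_\Delta(V_Q^j)\preceq J_\Delta(V_\Delta^j)\preceq S.$$
Applying $\mathcal E$ proves item 3 by induction. ∎

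### C. Proof of Proposition 2

The $k$-block model is an instance of (1), so take $k=1$ and $K=\lfloor e^R\rfloor$.

*Compactness.* Identify a kernel $Q$ having $K$ outputs with $p(y|z)=\mathbb E\,Q(y|z+w)$. These functions are uniformly Lipschitz in $z$, and the kernels form a weak-* compact subset of $L^\infty$. Hence the set $\mathcal K$ of all such $p$ is compact for the metric
$$\mathrm{dist}(p,p')=\sup_z\frac{\|p(\cdot|z)-p'(\cdot|z)\|_{\rm TV}}{1+\|z\|}.$$

For fixed $H$ and $\mathbf p\in\mathcal K^L$, let $f_t(H,\mathbf p)=I(X;Y|X_t)$. Coupling the outputs row by row and using Fano's inequality gives
$$|f_t(H,\mathbf p)-f_t(H,\mathbf p')|\le L\big(h_2(\pi)+\pi\log K\big). \tag{8}$$
Here $h_2$ is the binary entropy, and the mean disagreement probability $\pi$ satisfies
$$\pi\le\frac1L\sum_\ell\mathrm{dist}(p_\ell,p'_\ell)\big(1+\|h_\ell\|\sqrt{\mathrm{Tr}\,\Xi}\big).$$

*Dependence on $H$.* By the chain rule, $h_\ell$ enters $f_t$ only through $I(X;y_\ell|Y_{\setminus\ell},X_t)$. Differentiating,
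$$\frac{\partial f_t}{\partial h_{\ell n}}=\mathbb E\,b_\ell^{\mathsf T}x_n,\qquad b_\ell=\Sigma^{-1}\mathbb E[w_\ell|y_\ell,z_\ell]\,\log\frac{p_\ell(y_\ell|z_\ell)}{P(y_\ell|Y_{\setminus\ell},X_t)}.$$
Both factors of $b_\ell$ have fourth moments bounded in terms of $K$ and $\Sigma$. The $x_n$ are independent and centered, so Bessel's inequality gives $\sum_n(\mathbb E\,b_\ell^{\mathsf T}x_n)^2=O(1)$.

Thus $f_t$ is an $O(1)$-Lipschitz function of the standard Gaussian matrix $\sqrt L\,H$, uniformly in $\mathbf p$. It deviates from its mean by $\epsilon N$ with probability at most $2e^{-c\epsilon^2N^2}$. A fixed finite net of $\mathcal K$ produces only $e^{O(N)}$ tuples. The union bound, Borel–Cantelli and (8) show that, almost surely, for all rational $t\ge0$,
$$\sup_{\mathbf p\in\mathcal K^L}\big|f_t(H,\mathbf p)-\mathbb E_{H'}f_t(H',\mathbf p)\big|=o(N), \tag{9}$$
where $H'$ is an independent copy of $H$.

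*Reduction to one channel.* Fix matrices satisfying (9), and any sequence of schemes. Pass to a subsequence on which the distortion tends to its lower limit $d$ and the empirical law of $p_1,\dots,p_L$ converges to some $\mu$.

Let $Q_\mu$ draw a kernel from $\mu$, apply it, and report both the kernel and its output. (Limits of local averages give jointly measurable versions of the kernels.) After a permutation, an IID sample from $\mu$ matches $\mathbf p$ with expected average distance $o(1)$. The rows of $H'$ are exchangeable, so (8), (9), Lemma 1 and (3) give
$$d\ge\tfrac2t\big(i_{Q_\mu}(t)-i_{Q_\mu}(0)\big)$$
for every rational $t>0$.

Let $Q'$ report, in addition, $\sqrt\epsilon\,u+n$ with $n$ standard Gaussian. Further observations can only decrease $I(X;X_t|Y,H)$, so the last inequality also holds for $Q'$. Letting $t\downarrow0$ gives a minimizer $V$ of $\Psi_{Q'}$ with $\mathrm{Tr}\,V\le d$.

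The channel $Q'$ has $J_{Q'}(V)\succ0$ and $I(u;y)\le R+O(\epsilon)$. By Proposition 1, $(r,\mathrm{Tr}\,V)\in\mathcal G_1$ for some $r\le R+O(\epsilon)$. Let $\epsilon\downarrow0$. ∎

## V. Realization of the Bound: A Binning Based Quantizer

We now prove Proposition 3. Its lower bound follows from Proposition 2 and Fatou's lemma.

By Lemma 3(c), $\bigcup_k\mathcal G_k$ is closed under midpoints. It has points of arbitrarily small rate, obtained by taking $\Delta$ large. Hence
$$R\mapsto\inf\Big\{d:(r,d)\in\bigcup_k\mathcal G_k,\ r<R\Big\}$$
is finite, monotone and midpoint convex on $(0,\infty)$. It is therefore continuous, and it equals $D^\star$.

It suffices to attain $d$ for one point $(r,d)\in\mathcal G_{k_0}$ with $r<R$. We may take $k_0=1$ by grouping blocks, since the fewer than $k_0$ leftover blocks have vanishing effect as $k\to\infty$.

Let the point come from $(\Delta_0,V_0)$, and put $S_0=J_{\Delta_0}(V_0)$. By continuity of $\mathcal R$, for all small $\eta>0$ the matrix $\Delta=\Delta_0-\eta I$ satisfies $\Delta\succ\Sigma$ and
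$$\psi/\alpha+\kappa<R,\qquad\text{where }\psi=\min\Psi_\Delta,\quad\kappa=\kappa(\Delta). \tag{10}$$
From now on we work in the $k$-block model, and $\Delta,\Delta_0,S_0$ denote their $k$-fold direct sums. By Lemma 3(c), $\min G_\Delta=k\psi$ and $S_0$ minimizes $G_{\Delta_0}$.

### A. Proposed Quantizer

Each row simulates the Gaussian channel and bins the result, as in [6]. We use the strong functional representation lemma of Li and El Gamal [18]. It states that if $I(u;v)<\infty$, there is a variable $\theta_1$ independent of $u$ such that $v$ is a function of $(u,\theta_1)$ and, in bits,
$$\mathcal H(v|\theta_1)\le I(u;v)+\log_2(I(u;v)+1)+4.$$

**Lemma 4.** There is a random map $q_\theta$ with $K=\lfloor e^{kR}\rfloor$ values such that the channel $Q:u\mapsto(\theta,q_\theta(u))$ satisfies, uniformly in $V$,
$$\min\{\mathcal I_\Delta(V),\,k(R-\kappa)\}-O(\sqrt k)\le\mathcal I_Q(V)\le\mathcal I_\Delta(V)+O(\sqrt k). \tag{11}$$

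*Proof.* Apply the cited lemma to the Gaussian vector $u$ of Section III-A and its output $v$ under the channel $\Delta$. Then
$$e:=I(u;\theta_1|v)=\mathcal H(v|\theta_1)-I(u;v)=O(\log k).$$
Given $\theta_1$, the variable $v$ is discrete. Let $\theta_2$ assign independent uniform labels in $\{1,\dots,K\}$ to its possible values. Put $\theta=(\theta_1,\theta_2)$, and let $m=q_\theta(u)$ be the label of $v$.

The chain rule gives
$$\mathcal I_Q(V)\le I(z;v,\theta_1|\omega)\le\mathcal I_\Delta(V)+e,$$
$$\mathcal H(m|z,\theta)\le I(u;v,\theta_1|z)\le k\kappa+e.$$

It remains to bound $\mathcal H(m|\omega,\theta)$ from below. Let $a=-\log P(v|\omega,\theta_1)$. Averaged over the labels, $P(m|\omega,\theta)$ is at most $e^{-a}+1/K$. By Jensen's inequality,
$$\mathcal H(m|\omega,\theta)\ge\mathbb E\min(a,\log K)-\log2 .$$

Let $b=\log\frac{f(v|u)}{f(v|\omega)}$, where $f$ denotes the Gaussian conditional densities. Compare the true law with the law in which $u$ is resampled independently given $\omega$. The likelihood ratio is $e^a$ for $(\omega,u,\theta_1,v)$ and $e^b$ for $(\omega,u,v)$. Hence $\mathbb E e^{b-a}\le1$, and so $\mathbb E(b-a)_+\le1$.

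Finally, $\mathbb E b=\mathcal I_\Delta(V)+k\kappa$, and $b-\mathbb Eb$ is half the difference of two $\chi^2_{kM}$ variables. Therefore
$$\mathcal H(m|\omega,\theta)\ge\min\{\mathcal I_\Delta(V)+k\kappa,\ \log K\}-\sqrt{2kM}-2.$$
Subtracting $\mathcal H(m|z,\theta)$ gives the lower bound in (11). ∎

We modify $Q$ by erasing each row independently with probability $1/k$. This changes $\mathcal I_Q$ by $O(1)$, so (11) still holds. The erased rows will be used below.

### B. Asymptotic Performance

*Every minimizer has small trace.* Let $V$ minimize $\Psi_Q$. Since $\Phi\ge0$, (11) gives
$$\min\{\Psi_\Delta(V),\ \alpha k(R-\kappa)\}\le k\psi+O(\sqrt k).$$
By (10), for large $k$ this forces $\Psi_\Delta(V)\le k\psi+O(\sqrt k)$.

Put $S=J_\Delta(V)$ and $P=S_0-S\wedge S_0\succeq0$. The function $G_\Delta-G_{\Delta_0}$ equals $-\frac{\alpha\eta}2\mathrm{Tr}(\cdot)$ plus a constant. Minimality of $S_0$ and Lemma 3 give
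$$\tfrac{\alpha\eta}2\mathrm{Tr}\,P\le G_\Delta(S\wedge S_0)-G_\Delta(S_0)\le G_\Delta(S)-G_\Delta(S\vee S_0)\le O(\sqrt k).$$
Since $S_0\preceq S+P$, we have $S_0^{-1}\succeq S^{-1}-S^{-1}PS^{-1}$. The operator norm of $S^{-1}=\Delta+V/\alpha$ is bounded uniformly in $k$. Taking traces,
$$\mathrm{Tr}\,V\le k(d+\alpha\eta M)+O(\sqrt k). \tag{12}$$

Now fix $k$. By Lemma 1, (3) and (4), for every $t>0$,
$$\limsup_N\tfrac1N\mathrm{mmse}(X|Y,H,X_t)\le\mathrm{Tr}\,V. \tag{13}$$

*Removing the side information.* Condition on the erasure pattern. With probability tending to one, at least $L/(2k)$ rows are erased. Divide them evenly among the $kM$ columns, and let each send the sign of its entry of $U$ in the assigned column.

Fix a column $\mathbf x$ of $X$. Let $\mathcal F_j$ consist of the data from the unerased rows and the first $j$ pairs (measurement vector, sign) for this column. All these pairs together carry at most $I(X;X_t)\le\frac12tN\,\mathrm{Tr}(I_k\otimes\Xi)$ information about $X_t$, given $\mathcal F_0$. Their number is proportional to $N$. So for some $j$, the next pair $(h,\varsigma)$ satisfies $I(X_t;\varsigma|\mathcal F_j,h)=O(t)$. Pinsker's inequality gives
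$$\mathbb E\big(\mathbb E[\varsigma|\mathcal F_j,X_t,h]-\mathbb E[\varsigma|\mathcal F_j,h]\big)^2=O(t).$$

If $\sigma^2$ is the noise variance of the column, then
$$\mathbb E[\sqrt L\,h\varsigma\,|X]=\sqrt{\frac2\pi}\,\frac{\mathbf x/\sqrt L}{\sqrt{\sigma^2+\|\mathbf x\|^2/L}}=\gamma\,\frac{\mathbf x}{\sqrt L}+o_{L^2}(1)$$
for a constant $\gamma>0$. Bessel's inequality in the coordinates of $\sqrt L\,h$ now yields
$$\tfrac1N\mathbb E\big\|\mathbb E[\mathbf x|\mathcal F_j,X_t]-\mathbb E[\mathbf x|\mathcal F_j]\big\|^2\le O(t)+o(1).$$

Thus the signs replace $X_t$ in (13) at a cost of $O(t)$. The scheme does not depend on $t$, so its asymptotic distortion is at most $\mathrm{Tr}\,V/k$.

For each $N$, some value of the variables $\theta$ and the erasures does at least as well as the average. Fixing it gives deterministic quantizers that do not depend on $H$. Let $k\to\infty$ and then $\eta\downarrow0$ in (12). ∎

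## VI. Examples and Discussion

### A. Quantized Compressed Sensing

Take the real version of the model in the quantization experiment of [1]:
$$P_X=\rho\,\mathcal N(0,I_M)+(1-\rho)\delta_0,\qquad\Sigma=\sigma^2I_M.$$
Define
$$\beta(e)=\frac\rho{2\alpha}\Big(\log\frac1e-1+e\Big)-\frac12\log\Big(1-\sigma^2\frac{1-e}e-\frac\rho\alpha(1-e)\Big).$$
Here $e\in(e_0,1]$ is a normalized MSE, and $e_0$ is the point where the argument of the last logarithm vanishes. On this interval $\beta$ decreases continuously from $\infty$ to $0$.

**Proposition 4.** For this model, every $M$ and every per-entry rate $R_0>0$,
$$D^\star(MR_0)/(M\rho)\ge\beta^{-1}(R_0).$$
The left side converges to the right side as $M\to\infty$.

*Proof.* Take $(r,d)\in\mathcal G_k$ with matrices $V$ and $S=J_\Delta(V)$. Put $n=kM$ and $\mathrm{Tr}\,V=n\rho e$. By the identity in (7),
$$kr=\Phi(V)/\alpha-\tfrac12\log\det\big(I-S(\sigma^2I+V/\alpha)\big). \tag{14}$$
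Conditioning on the support $A$ of the row gives $\mathcal I_x(sI)\ge\frac{n\rho}2\log(1+s)$. Choosing $s=1/e-1$,
$$\Phi(V)\ge\tfrac{n\rho}2\big(\log\tfrac1e-1+e\big).$$

Also $V\succeq V_A:=\mathbb E(I+S_{AA})^{-1}$, where the inverse is padded with zeros outside $A$. Hence
$$\mathrm{Tr}\,SV\ge\mathrm{Tr}\,SV_A=n\rho-\mathrm{Tr}\,V_A\ge n\rho(1-e).$$
Moreover, $n\rho e\ge\rho\sum_i(1+S_{ii})^{-1}$, which gives $\mathrm{Tr}\,S\ge n(1-e)/e$. Jensen's inequality for the determinant in (14) now gives $r\ge M\beta(e)$.

For the limit, fix $e<1$ with $\beta(e)<R_0$. Take $k=1$ and $\Delta=\lambda I$, where $s_*=1/e-1$ and $\lambda=1/s_*-\rho e/\alpha>\sigma^2$. The support has entropy at most $\log2$. So if $s_i$ are the eigenvalues of $S$, then
$$0\le G_\Delta(S)-\sum_i\gamma(s_i)\le\log2,$$
where
$$\gamma(s)=\tfrac\rho2\log(1+s)+\tfrac\alpha2(s\lambda-\log s\lambda-1).$$
The function $s\gamma'(s)$ is increasing and vanishes at $s_*$, so $s_*$ is the unique minimizer of $\gamma$.

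The eigenvalues of a minimizer of $G_\Delta$ lie in $[(\lambda+\rho/\alpha)^{-1},\lambda^{-1}]$, and their empirical law therefore tends to $\delta_{s_*}$. It follows that $\mathrm{Tr}\,V/M\to\alpha(1/s_*-\lambda)=\rho e$ and $\mathcal R(\Delta)/M\to\beta(e)$. ∎

For example, take $\alpha=5.12$ and $\rho=0.05$ as in [1], with signal-to-noise ratio $\rho/(\alpha\sigma^2)$ equal to 20 dB. With one bit per entry, no quantizer has asymptotic normalized MSE below about $-38.7$ dB, and long rows approach this value. As the rate grows, the bound tends to about $-40.1$ dB.

### B. Correlation Helps for IID Entries

**Proposition 5.** Let $M=1$, $\alpha>0$ and let $n$ be odd. Let $x=b+a\chi$ with $a=(8n)^{1/4}$, where $b$ and $\chi$ are independent, $b$ is uniform on $\{\pm1\}$, and $\chi\in\{0,\pm1\}$ has $P(\chi=1)=P(\chi=-1)=1/(16n)$. Put $R_n=4\log(n+1)/(\alpha n)$.

1. For every $k$ and every noise variance,
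$$\Xi-D_k(R_n)\le\frac{96\,k\log(n+1)}n.$$
The bound with $k=1$ also holds for all Gaussian pairs $(r,d)$ with $r\le R_n$ that come from a diagonal $\Delta$ of any size.
2. For all sufficiently small noise variances $\sigma^2>0$,
$$\Xi-D^\star(R_n)\ge\frac1{5\sqrt n}.$$

*Proof.* 1) We have $\Xi=1+(8n)^{-1/2}$ and $\max(\mathbb Ex^4,3\Xi^2)\le6$. So every unit-norm linear combination of independent copies of $x$ has variance $\Xi$ and fourth moment at most $6$.

The derivative of a scalar MMSE in the signal-to-noise ratio is minus the mean squared posterior variance [19]. The MMSE of each such combination at ratio $s$ is therefore at least $\Xi-6s$.

Take $(r,d)\in\mathcal G_k$ with precision matrix $S$, and let $s$ be its largest eigenvalue. From $S\preceq sI$ we get $\Xi-d\le6s$. Observing only along the top eigenvector,
$$\alpha kr\ge G_\Delta(S)\ge\mathcal I_x(S)\ge\frac12\int_0^{(\Xi-d)/6}(\Xi-6s')\,ds'\ge\frac{\Xi-d}{24}.$$
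This proves the bound. By Lemma 3(c), a diagonal $\Delta$ gives an average of points of $\mathcal G_1$, and the linear bound $\Xi-d\le24\alpha r$ survives averaging.

2) For a block of $n$ entries, put
$$\varphi=\sum_{i=1}^n i\,x_i=\sum_{i=1}^n i\,b_i+aT,\qquad T=\sum_{i=1}^n i\,\chi_i.$$
Since $n$ is odd, $a$ is irrational, so $\varphi$ determines $T$. The variable $\varphi$ takes at most $(n^2+n+1)^2$ values, so $\mathcal H(\varphi)<\alpha nR_n$.

If $1\le|T|\le n$, estimate entry $|T|$ by $a\,\mathrm{sign}(T)$. Estimate all other entries by zero. Given $\chi$, the squared error decreases on average by $a^2$ when exactly one $\chi_i$ is nonzero. It increases by at most $3a^2$ when several are nonzero. The first event has probability at least $7/64$, and the second at most $1/128$. The gain per entry is at least
$$\frac{11a^2}{128n}>\frac{0.24}{\sqrt n}.$$

Let each encoder apply the weights $1,\dots,n$ to its block. This gives model (1) for the scalar source $\varphi$, with noise variance $\sigma^2\sum_i i^2$. Choose $\Delta=\sigma$ and let $\sigma\to0$. Then $\kappa(\Delta)\to0$ and $\min\Psi_\Delta\le\Phi(0)\le\mathcal H(\varphi)$. Hence $\mathcal R(\Delta)<nR_n$ for small $\sigma$, and every minimizer satisfies
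$$V\le\alpha\Delta\, e^{2\mathcal H(\varphi)/\alpha}\to0.$$

By Proposition 3 and rounding, the values of $\varphi$ are recovered at rate $nR_n$ with average error probability tending to zero with $\sigma$. All variables are bounded, so for small $\sigma$ this gives a scheme for $x$ of rate $R_n$ and gain at least $1/(5\sqrt n)$. By Proposition 2, its distortion is at least $D^\star(R_n)$. ∎

Both gains are small, since this is a low-rate example, but their ratio grows at least as fast as $\sqrt n/(k\log n)$. The quantizer mixes independent columns in order to locate the rare large entries while revealing little about the small ones. The matrix order parameter of [1] is thus needed even for an element-wise prior.

## VII. Conclusion

For real sub-Gaussian rows, a Gaussian measurement matrix and Gaussian noise before the mapping, correlated Gaussian channels produce every nondegenerate equivalent channel of the row-wise model. They also determine the distortion-rate function of row-wise quantization when the block length grows after the system size. The correlation is essential in general. Efficient decoding at this limit, and block lengths that grow with $N$, are not settled here.

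## Appendix: Proof of Lemma 1

We use adaptive interpolation as in [12], with the order-preserving paths and the continuous-time variance argument of Reeves [14].

**Step 1: reduction to regular channels.** Given $\epsilon>0$, quantize $y$ to a finite alphabet, and with small probability replace the result by a uniform symbol. Since $I(z;y)<\infty$, the output $y'$ can be chosen so that $I(z;y|y')\le\epsilon$. This changes $\mathcal I_Q$ by at most $\epsilon$, uniformly in $V$.

It changes $I(X;Y,X_t|H)$ by at most $L\,\mathbb E\lambda(z_1)$, where
$$\lambda(z)=D_{\rm KL}(P_{y|z}\|P_y)-D_{\rm KL}(P_{y'|z}\|P_{y'})$$
and $P_y,P_{y'}$ are the output laws for Gaussian $z$. Data processing gives $0\le\lambda(z)\le O(1+\|z\|^2)$. The vector $z_1$ has bounded fourth moments and converges in total variation to $\mathcal N(0,\Xi/\alpha)$. Hence $\mathbb E\lambda(z_1)\to I(z;y|y')$.

We may therefore assume that the alphabet is finite and $p(y|z)=\mathbb EQ(y|z+w)\ge p_0>0$. All derivatives of $p$ are bounded. For such channels $\mathcal I_Q$ is continuous in $(\alpha,V)$, so below we write $\alpha$ for $L/N$.

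**Step 2: interpolation.** For $0\le\tau\le1$, $0\preceq B\preceq\tau\Xi$ and $S\succeq0$, let
$$z_\ell=\sqrt{1-\tau}\,X^{\mathsf T}h_\ell+\omega_\ell+\xi_\ell,\qquad y_\ell\sim Q(\cdot|z_\ell+w_\ell),$$
where $\omega_\ell\sim\mathcal N(0,(\tau\Xi-B)/\alpha)$ and $\xi_\ell\sim\mathcal N(0,B/\alpha)$ are independent. The data are $H,\omega,Y$ and $\mathsf R=XS^{1/2}+G$, with $G$ standard Gaussian.

Brackets denote posterior means, and $\hat X=\langle X\rangle$. All estimates below are uniform for bounded $S$.

Let $p_B(y|\cdot)=\mathbb E\,p(y|\cdot+\xi_1)$. Let $g_\ell=\nabla p_B/p_B$ and $\Gamma_\ell=\nabla^2p_B/p_B$, evaluated at $(y_\ell,z_\ell-\xi_\ell)$. Both are bounded. Put $\mathcal Z=P(Y|H,\omega,\mathsf R)$ and
$$\phi(\tau,B,S)=\mathcal I_x(S)-\tfrac1N\mathbb E\log\mathcal Z-\alpha\mathcal H(y|z),$$
where the last entropy is for $z\sim\mathcal N(0,\Xi/\alpha)$. Then
$$\phi(0,0,tI)=\tfrac1NI(X;Y,X_t|H)+o(1),\qquad\phi(1,B,S)=\mathcal I_x(S)+\alpha\mathcal I_Q(B).$$

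Define
$$\mathsf E=\frac1N\mathbb E(X-\hat X)^{\mathsf T}(X-\hat X),\qquad \mathsf J=\frac1L\sum_\ell\mathbb E\langle g_\ell\rangle\langle g_\ell\rangle^{\mathsf T}.$$
I-MMSE gives $\nabla_S\phi=\frac12\mathsf E$. For the other derivatives, apply the Gaussian heat equation to $-\sum_Y\mathcal Z\log\mathcal Z$, in the variables $\omega_\ell$, $\xi_\ell$ and $\sqrt{1-\tau}\,H$. This gives $\nabla_B\phi=\frac12\mathsf J$ and
$$\begin{aligned}2\partial_\tau\phi={}&\mathbb E\Big[(1+\log\mathcal Z)\,\frac1L\sum_\ell\mathrm{Tr}\,\Gamma_\ell\Big(\frac{X^{\mathsf T}X}N-\Xi\Big)\Big]\\&-\mathrm{Tr}\,\Xi\mathsf J+\mathbb E\Big\langle\frac1L\sum_\ell g_\ell^{\mathsf T}\,\mathsf O\,g'_\ell\Big\rangle .\end{aligned} \tag{15}$$
Here primes denote a second posterior sample, and $\mathsf O=X^{\mathsf T}X'/N$. These derivatives are continuous up to the boundary.

**Step 3: concentration of the free energy.** Let
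$$\mathcal L=\log\int e^{\mathrm{Tr}(\tilde XS^{1/2}\mathsf R^{\mathsf T})-\frac12\|\tilde XS^{1/2}\|^2}\prod_\ell p_B\big(y_\ell\,\big|\,\sqrt{1-\tau}\,\tilde X^{\mathsf T}h_\ell+\omega_\ell\big)\,dP_X^{\otimes N}(\tilde X).$$
It differs from $\log\mathcal Z$ by a sum of $N$ IID terms of bounded variance. We show that $\mathrm{Var}\,\mathcal L=o(N^2)$.

Removing one measurement changes $\mathcal L$ by at most $\log(1/p_0)$. The Efron–Stein inequality over the measurements and the Gaussian Poincaré inequality in $G$ give $\mathbb E\,\mathrm{Var}(\mathcal L|X)=O(N)$.

For $F(X)=\mathbb E[\mathcal L|X]$, differentiation gives
$$\nabla F=\mathbb E[\hat XS|X]+\sqrt{1-\tau}\sum_\ell\mathbb E\big[h_\ell g_\ell^{\mathsf T}(\mathcal L-\mathcal L_{\setminus\ell})\,\big|\,X\big].$$
Here $\mathcal L_{\setminus\ell}$ omits measurement $\ell$. It may be subtracted because $g_\ell$ has conditional mean zero. By Bessel's inequality in $h_\ell$, each summand has norm $O(L^{-1/2})$.

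To bound the first term, note that $\mathcal L\ge-O(N)$ by Jensen's inequality. So the relative entropy of the posterior from the prior is $O(N+\|\mathsf R\|\langle\|X\|\rangle)$. The entropy inequality and the sub-Gaussian assumption then give $\langle\|X\|^2\rangle=O(N+\|\mathsf R\|^2)$. Consequently $\|\nabla F\|=O(\sqrt N+\|X\|)$.

The function $F$ is invariant under row permutations. Two independent copies of $X$ can be matched within distance $o(\sqrt N)$ in probability, because their empirical row laws converge in quadratic Wasserstein distance. By uniform integrability, $\mathrm{Var}\,F=o(N^2)$, as required.

Given $X,H,\omega$, the $\Gamma_\ell$ are independent and centered. So the factor multiplying $1+\log\mathcal Z$ in (15) has mean zero and $L^2$ norm $O(1/N)$. The first term of (15) is therefore $o(1)$.

**Step 4: concentration of the overlap.** Fix $\delta>0$ and put
$$\vartheta=\mathrm{Tr}\,\mathsf E(\tau,B,S)-\mathrm{Tr}\,\mathsf E(\tau,B,S+\delta I).$$

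Let $\lambda_{\max}$ be the largest eigenvalue of the posterior covariance of the $NM$ entries of $X$. Linear estimation from an extra observation at ratio $\delta$ reduces the error by at least $\lambda_{\max}-1/\delta$. Thus $\mathbb E\lambda_{\max}\le N\vartheta+1/\delta$. Since
$$N(\mathsf O-\langle\mathsf O\rangle)=(X-\hat X)^{\mathsf T}X'+\hat X^{\mathsf T}(X'-\hat X),$$
Cauchy–Schwarz gives $\mathbb E\langle\|\mathsf O-\langle\mathsf O\rangle\|\rangle\le O(\sqrt\vartheta)+o(1)$.

Next, fix $0\preceq A\preceq I$, and observe in addition $sXA^{1/2}$ plus a Brownian motion for $0\le s\le\delta$. Let $\mathcal L_s$ and $\hat X_s$ be the resulting quantities. They have the laws of $\mathcal L$ and $\hat X$ at $S+sA$. Itô's formula gives
$$\mathcal L_\delta-\mathcal L_0=\frac12\int_0^\delta\mathrm{Tr}\,A\hat X_s^{\mathsf T}\hat X_s\,ds+\mathcal M_\delta,$$
where $\mathcal M$ is a martingale with $\mathbb E\mathcal M_\delta^2=O(\delta N)$.

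Also $\mathbb E\|\hat X_s-\hat X_0\|^2\le N\vartheta$. By Step 3, $\mathrm{Tr}\,A\langle\mathsf O\rangle=\mathrm{Tr}\,A\hat X_0^{\mathsf T}\hat X_0/N$ is within $O(\sqrt\vartheta)+o(1)$ of its mean in $L^1$. Finitely many such $A$ span the symmetric matrices, and $\mathbb E\langle\mathsf O\rangle=\Xi-\mathsf E$. Hence (15) becomes
$$\partial_\tau\phi=-\tfrac12\mathrm{Tr}\,\mathsf E\mathsf J+O(\sqrt\vartheta)+o(1). \tag{16}$$

**Step 5: ordered paths.** Decreasing $B$ reveals part of $\xi$, and increasing $S$ adds an observation. Either change decreases $\mathsf E$. Either change also increases $\mathsf J$, because $\langle g_\ell\rangle$ is the posterior mean of $\Sigma^{-1}w_\ell$. In particular, $\mathsf J\preceq\Sigma^{-1}$.

Let $v$ be a nonincreasing map from the positive semidefinite matrices to $\mathcal V$. Fix an integer $q$ and put $\delta=q^{-2}$. For $j=0,\dots,q$, take the Euler polygon for
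$$\dot B=v(\mathsf J),\qquad\dot S=\mathsf J,\qquad (B,S)|_{\tau=0}=(0,(t+j\delta)I).$$
Use one mesh for all paths, fine enough for the given $N$ that the discretization error in $\phi$ is $o(1)$. The paths stay in the parameter domain.

By induction, at every grid time, path $j+1$ has no larger $B$ than path $j$, and its $S$ is larger by at least $\delta I$. The values of $\vartheta$ on paths $0,\dots,q-1$ thus sum to at most $\mathrm{Tr}\,\Xi$. On some path, their time average is at most $\mathrm{Tr}\,\Xi/q$.

Along that path, the term $\frac12\mathrm{Tr}\,\mathsf E\dot S$ cancels the main term of (16). Writing bars for time averages and $v$ for $v(\mathsf J)$,
$$\phi(0,0,tI)=\alpha\mathcal I_Q(\bar v)+\mathcal I_x(\bar{\mathsf J}+tI)-\tfrac12\overline{\mathrm{Tr}\,\mathsf Jv}+O(q^{-1/2})+o(1). \tag{17}$$

For constant $v=V$, the main part of (17) is at most $\Psi_Q(V)+\frac t2\mathrm{Tr}\,V$.

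For $v(\mathsf J)=\mathcal E(\mathsf J+tI)$, concavity of $\mathcal I_x$ and convexity of $\Phi$ bound the main part below by
$$\alpha\mathcal I_Q(\bar v)+\overline{\Phi(v)}+\tfrac t2\mathrm{Tr}\,\bar v\ \ge\ \Psi_Q(\bar v)+\tfrac t2\mathrm{Tr}\,\bar v\ \ge\ i_Q(t).$$
Let $N\to\infty$ and then $q\to\infty$. ∎
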